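# False convergence of a full-Newton step feasible interior-point algorithm based on a simple kernel function

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how large the barrier update $\theta$ can be in the full-Newton step algorithm of Zhang, Zhong, Wu and Zhu (J. Nonlinear Funct. Anal., Article 1, 2023) for the $P_*(\kappa)$-horizontal linear complementarity problem. For an absolute constant $C$ and every $\theta\in[C/\sqrt n,1)$, we construct a monotone problem of dimension $n$ and a starting point on its central path such that all full steps are strictly feasible and the iterates converge, but the limit is not a solution. Hence the order $1/\sqrt n$ of their update cannot be raised, even if feasibility of the steps is granted. For small $\theta$ and $n\ge C\log(1/\theta)$, the construction extends to $P_*(\kappa)$ problems with $\theta\ge C/\sqrt{(1+\kappa)n}$. In this range it also covers, with constants depending on $p$, a family of kernel functions with growth $t^{1+p}$, $0\le p<1$. No such example exists for the classical kernel function, $p=1$. Finally, for the original algorithm and $\theta\ge Cn^{-1/4}$, we give an example that is a linear program in one variable with $n$ constraints.

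**Keywords.** False convergence; Horizontal linear complementarity problem; Interior-point method; Kernel function; Lower bound.

## 1. Introduction

For $Q,R\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem (HLCP) asks for $x,s\in\mathbb R^n$ with
$$Qx+Rs=q,\qquad xs=0,\qquad (x,s)\ge0. \tag{P}$$
It is a $P_*(\kappa)$-HLCP, where $\kappa\ge0$, if every solution of $Qx+Rs=0$ satisfies
$$x^Ts+4\kappa\sum_{i:\,x_is_i>0}x_is_i\ge0 .$$
The case $\kappa=0$ is called monotone. It contains linear optimization (LO) and convex quadratic optimization.

Interior-point methods (IPMs) for $P_*(\kappa)$ problems go back to Kojima et al. [3]. The full-Newton step method of Roos et al. [6] takes one undamped step and then multiplies the barrier parameter $\mu$ by $1-\theta$. Wang et al. [9] extended it to $P_*(\kappa)$ problems. Zhang et al. [11] replaced the logarithmic kernel function by the function $2(t-1)-2\log t$ of [10], whose growth is linear. With $\theta=2/(5(3+4\kappa)\sqrt n)$ they obtained the bound $O((1+\kappa)\sqrt n\log(n\mu_0/\varepsilon))$. Recently, Ma et al. [4] showed for a different Newton scheme that $O(n^{9/8}\sqrt{1+\kappa})$ iterations reduce the gap $x^Ts$ by a constant factor.

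The experiments in [11] use much larger updates, from $0.1$ to $0.5$. A large update can make a step infeasible, but this is noticed at once. For LO with the logarithmic kernel function it is the only danger, because the gap after a full step equals $n\mu$ [6]. One may therefore hope that the result of [11] extends to larger $\theta$ whenever the steps happen to be feasible.

We show that it does not. Once $\theta$ exceeds a constant multiple of $1/\sqrt n$, the algorithm can start on the central path of a monotone problem, remain strictly feasible forever, and converge to a point that is not a solution (Corollary 4.3). The main construction (Theorem 3.5) treats small $\theta\ge C/\sqrt{(1+\kappa)n}$ with $n\ge C\log(1/\theta)$. It applies to a family of kernel functions joining that of [11] to the logarithmic one, and the logarithmic one is the only exception.

The closest earlier results known to us are Mascarenhas' example [5], in which long-step affine scaling converges to a nonoptimal vertex, and the nonconvex example of Wächter and Biegler [8] for infeasible IPMs. Our examples concern a feasible path-following method whose update has the order allowed by its polynomial analysis. The lower bounds of Todd and Ye [7] and Deza et al. [2] show that certain IPMs are slow, but not that they have a wrong limit. We borrow from [2] the device of repeating one constraint many times.

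Section 2 describes the algorithm and three situations in which false convergence is impossible. Section 3 contains the main construction. Section 4 gives examples for larger updates, and Section 5 concludes.

Products and functions of vectors are taken coordinatewise, $e$ is the all-one vector, and $\|\cdot\|$ is the Euclidean norm. The $k$-th iterate is $(x(k),s(k))$, and a superscript $+$ denotes the next iterate.

## 2. The full-Newton step feasible IPM

### 2.1. The kernel functions and the search directions

For $0\le p\le1$, put $a=(1+p)/2$ and
$$\psi_p(t)=\frac1a\left(\frac{t^{1+p}-1}{1+p}-\log t\right).$$
Up to the factor $1/a$, these functions belong to the class of Bai et al. [1]. The kernel function of [11] is $\psi_0$, and the logarithmic one is $\psi_1$.

Let $w=xs/\mu$ and $v=\sqrt w$. The direction defined by $\psi_p$ solves
$$Q\Delta x+R\Delta s=0,\qquad s\Delta x+x\Delta s=-\mu v\psi_p'(v)=-\mu h(w),\qquad h(w):=\frac{w^a-1}{a}. \tag{2.1}$$
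For a $P_*(\kappa)$-HLCP and $(x,s)>0$, this system is nonsingular: a nonzero solution of the homogeneous system would have $\Delta x\Delta s\le0$ and $\Delta x\Delta s\ne0$.

Put $g(w)=w-h(w)$ and $f(w)=2w-h(w)$. Since $h(w)$ is nondecreasing in $a\in[1/2,1]$,
$$1\le g(w)\le1+(\sqrt w-1)^2. \tag{2.2}$$
The full step $x^+=x+\Delta x$, $s^+=s+\Delta s$ satisfies, in each coordinate,
$$x^+s^+=\mu g(w)+\Delta x\Delta s,\qquad sx^++xs^+=\mu f(w),\qquad \Delta x\Delta s\le\frac{\mu h(w)^2}{4w}. \tag{2.3}$$
As $f>0$, the step is strictly feasible if and only if $x^+s^+>0$. With $\rho=x^+/x$ and $w^+=x^+s^+/((1-\theta)\mu)$, we also get
$$(1-\theta)w^+=\rho\,(f(w)-\rho w)\le\frac{f(w)^2}{4w}\le\Big(v-1+\frac1v\Big)^2. \tag{2.4}$$

### 2.2. The algorithm

For $p=0$, the following is the algorithm of [11].

> **Algorithm 1**
>
> **Input:** $\varepsilon>0$; $\tau,\theta\in(0,1)$; a strictly feasible pair $(x,s)$ and $\mu=\mu_0>0$ with $\|v-e\|\le\tau$.
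>
> **while** $x^Ts>\varepsilon$: solve (2.1), set $(x,s):=(x+\Delta x,s+\Delta s)$, and set $\mu:=(1-\theta)\mu$.

We take $\mu_0=1$, so the step from time $k$ to time $k+1$ uses $\mu_k=(1-\theta)^k$. A start is *centered* if $x(0)s(0)=e$. It is then admissible for every $\tau$, and the step at time $0$ is zero.

**Definition 2.1.** Algorithm 1 *converges falsely* if, when the stopping test is omitted, all iterates are strictly feasible and converge to a pair with positive gap.

In that case the algorithm never stops when $\varepsilon$ is small enough. Part (b) of the next proposition is the standard short-step argument (compare [9, 11]), included to cover all $p$.

**Proposition 2.2.** *Consider a $P_*(\kappa)$-HLCP and a centered start.*

(a) *If $p=1$, false convergence is impossible.*

(b) *If $\theta\le1/(10(1+\kappa)\sqrt n)$, all steps are strictly feasible and $x(k)^Ts(k)\le\frac54n\mu_k$.*

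(c) *If $p=0$, $\theta\le1/3$, and every step satisfies $(x^+,s^+)\ge2\theta^2(x,s)$, then $x(k)^Ts(k)\le n\mu_k/\theta^2$.*

*Proof.* (a) If the iterates converge, then $xs-\mu e=-(s\Delta x+x\Delta s)\to0$.

(b) Suppose that $\|w-e\|\le\delta:=1/(4+4\kappa)$. By (2.2), $0\le g(w_i)-1\le(w_i-1)^2/3$, and so $|h(w_i)|\le\frac{13}{12}|w_i-1|$. By (2.3), the positive entries of $\Delta x\Delta s/\mu$ sum to at most $\delta^2/2$. The $P_*(\kappa)$ property gives $\|\Delta x\Delta s\|/\mu\le(1+2\kappa)\delta^2$. Hence
$$\|x^+s^+/\mu-e\|\le2(1+\kappa)\delta^2=\delta/2.$$
The step is therefore feasible, and $\|w^+-e\|\le(\delta/2+\theta\sqrt n)/(1-\theta)\le\delta$.

(c) In each coordinate, $w(x^+/x+s^+/s)=f(w)\ge3/2$. Thus $w^+\ge\frac34\cdot2\theta^2\ge\theta^2$. If $\theta\le v\le1/\theta$, then (2.4) gives
$$v^+\le\frac{1-\theta+\theta^2}{\theta\sqrt{1-\theta}}\le\frac1\theta.$$
So $\theta\le v\le1/\theta$ at all times. □

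## 3. Construction and analysis

If a product $x_is_i$ is far below $\mu$, the next step can make both factors large. We use this jump to push the next coordinate almost to the boundary, so that it jumps in turn, and ten percent further. After $O(\log(1/\theta))$ repetitions, the product is too large for all the remaining steps to remove.

Throughout this section, $p<1$ is fixed, $b=1-a=(1-p)/2$, and $B$ is a large parameter. Constants in $O(\cdot)$ depend only on $p$. The symbol $o(1)$ denotes a quantity bounded in absolute value by a function of $(p,B,\theta)$ that tends to zero as $B\to\infty$ and $\theta\to0$. In particular, **all estimates are uniform in the dimension, the coordinate and the time**. The lemmas are asserted for all sufficiently large $B$ and sufficiently small $\theta$.

### 3.1. A single coordinate

We call a scalar pair $(x,s)$ a *cell*, and $\beta=\Delta x-\Delta s$ its *input*. The input and the second equation of (2.1) determine the step. With $\eta=h(w)/w$ and $\zeta=\beta/(x+s)$,
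$$\frac{x^+}{x}=1-\frac{\eta s}{x+s}+\zeta,\qquad \frac{s^+}{s}=1-\frac{\eta x}{x+s}-\zeta. \tag{3.1}$$
Equivalently,
$$x^+=\frac{\mu g(w)+x^2+\beta x}{x+s},\qquad s^+=\frac{\mu g(w)+s^2-\beta s}{x+s}. \tag{3.2}$$

**Lemma 3.1.** *Let $P\ge B$, $j\ge1$, and let $(\phi,\hat w)$ be $(0,1)$ or $(\frac{16}{33},\frac{33}{289})$. Suppose that $\beta(0)=0$ and*
$$\sum_{l<k}\beta(l)=o(P)\quad(k\le j-1),\qquad \beta(j-1)=(\phi+o(1))P,\qquad\beta(j)=-(1+o(1))P.$$
*Start the cell at $(A,1/A)$. There is an interval $(A',A'']$ of values $A=(1-\phi+o(1))P$ on which the iterates up to time $j+1$ are positive and continuous in $A$, and*
$$s(k)=O(\mu_k/P)\quad(k\le j+1),\qquad s(j+1)=(f(\hat w)+o(1))\frac{\mu_j}{P},\qquad x(j+1)\le1 .$$
*Moreover, $x(j+1)\to0$ as $A\downarrow A'$, and $x(j+1)=1$ at $A''$.*

*Proof.* Let $A_*=-\sum_{l\le j}\beta(l)=(1-\phi+o(1))P$, and take $|A-A_*|\le2$. The difference
$$x(k)-s(k)=A-1/A+\sum_{l<k}\beta(l)$$
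equals $(1-\phi+o(1))P$ for $k\le j-1$, and $(1+o(1))P$ for $k=j$.

Suppose that $k\le j$ and that the cell is positive with $w(k)\in[1/10,2]$. Then $s(k)=O(\mu_k/P)$. By (3.1), the ratio $\rho$ equals $1+o(1)$ if $k\le j-2$, equals $1/(1-\phi)+o(1)$ if $k=j-1$, and equals $o(1)$ if $k=j$.

For $k\le j-2$, (2.4) therefore gives $w(k+1)=g(w(k))+o(1)$. By (2.2), $|g(w)-1|\le|w-1|/2$ on $[1/2,2]$. Since $w(0)=1$, induction yields positivity and $w(k)=1+o(1)$ for all $k\le j-1$. The next step gives $w(j)=\rho(2-\rho)+o(1)=\hat w+o(1)$. Then
$$x(j)s(j+1)=\mu_j\big(f(w(j))-\rho w(j)\big)=\mu_j(f(\hat w)+o(1)),$$
which is the formula for $s(j+1)$.

Finally, $x(j+1)=A-A_*+o(1)$ is continuous in $A$. It is negative at $A_*-2$ and exceeds $1$ at $A_*+2$. Let $A''$ be the first point where it equals $1$, and let $A'$ be its last zero before $A''$. □

### 3.2. The problem

Let $n\ge6$ and $L=\lfloor n/2\rfloor$. Label the coordinates by $0,1,\dots,L$ and by a further set $J$ of size $m=n-L-1\ge n/3$. With $\alpha=66B/\theta$, consider
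$$\begin{aligned}
x_i&=s_i &&(i\in J),\\
x_0&=s_0-\tfrac{\alpha}{m}\textstyle\sum_{i\in J}s_i+q_0,\\
x_1&=s_1+\tfrac1{10}s_0+q_1,\\
x_2&=s_2-\tfrac54s_1-\tfrac2{99}s_0+q_2,\\
x_j&=s_j-\tfrac54s_{j-1}+\tfrac23s_{j-2}+q_j&&(3\le j\le L).
\end{aligned} \tag{3.3}$$
This is $x=Ms+q$ with $M$ unit lower triangular, so the input of each cell depends only on earlier cells. We choose centered starting values one cell at a time, and define $q$ so that the start is feasible.

**Lemma 3.2.** *For $u\in\mathbb R^n$ and $1\le j\le L$,*
$$\sum_{l=1}^ju_l(Mu)_l\ge\frac1{30}\sum_{l=1}^ju_l^2-\frac12u_0^2. \tag{3.4}$$
*If $\alpha^2<(1+4\kappa)m$, then (3.3) is a $P_*(\kappa)$-HLCP. If $\alpha^2<m$, then $M+M^T$ is positive definite.*

*Proof.* Without the terms containing $u_0$, the left side of (3.4) equals
$$\frac1{2\pi}\int_0^{2\pi}\Big(1-\frac54\cos t+\frac23\cos2t\Big)\Big|\sum_{l=1}^ju_l\exp(\mathrm ilt)\Big|^2dt .$$
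The first factor is $\frac43(\cos t-\frac{15}{32})^2+\frac{31}{768}>\frac1{25}$. The omitted terms have absolute value at most $\frac12u_0^2+\frac1{150}\sum_{l=1}^ju_l^2$. This proves (3.4).

Next, $u_0(Mu)_0\ge\frac34u_0^2-\frac{\alpha^2}m\sum_{i\in J}u_i^2$. Consequently,
$$u^TMu\ge\frac14u_0^2+\frac1{30}\sum_{l=1}^Lu_l^2+\Big(1-\frac{\alpha^2}m\Big)\sum_{i\in J}u_i^2 .$$
Both assertions follow, since $u_i(Mu)_i=u_i^2$ for $i\in J$. □

Start every cell in $J$ at $(1,1)$. These cells keep a common value $x_i=s_i=y$. By (2.2) and (2.3), they satisfy $(1-\theta)w^+=1+O((w-1)^2)$ for $w$ near $1$. By induction they stay positive, and $w(k)=1+\theta+O(\theta^2)$ for $k\ge1$. Since $\Delta y=-y\eta/2$, the input of cell $0$ is
$$\beta_0(0)=0,\qquad\beta_0(k)=(33+o(1))B\sqrt{\mu_k}\quad(k\ge1). \tag{3.5}$$
Cell $0$ turns this persistent input into a single drop of $s_0$.

**Lemma 3.3.** *Cell $0$ has a centered start from which it stays positive and*
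$$s_0(0)=s_0(1)=(33+o(1))B,\qquad s_0(2)\le1,\qquad s_0(k)=O(\mu_k/B)\quad(k\ge3).$$

*Proof.* We omit the index $0$. Apply Lemma 3.1 with $x$ and $s$ interchanged, $j=1$, $\phi=0$ and $P=33B$. It gives an interval of starts on which $0<s(2)\le1$ and $x(2)=(2+o(1))/P$.

By (3.2), $x(3)>0$ on this interval. As $s(2)\to0$, both $x(3)$ and $s(3)$ have limits of order $P$. When $s(2)=1$, we have $s(3)<0$. By continuity, some start gives
$$w(3)=w_*:=(1-a/2)^{1/a}\in[1/4,1].$$
Note that $h(w_*)=-1/2$.

For $k\ge3$, we have $x(k)-s(k)=(1+o(1))\sum_{l=2}^{k-1}\beta(l)$. As long as the cell is positive with $w(k)\in[1/4,2]$, this implies $s(k)=O(\mu_k/B)$. By (3.1) and (3.5), it also implies $\rho=2+o(1)$ for $k=3$, and $1-o(1)\le\rho\le3/2+o(1)$ for $k\ge4$.

Thus (2.4) gives $w(4)=-2h(w_*)+o(1)=1+o(1)$. For $w\in[2/3,11/10]$ and $\rho\in[1,3/2]$, (2.2) and (2.4) give
$$0.675\le\rho\big(1-(\rho-1)w\big)\le\rho(f(w)-\rho w)\le1.09 .$$
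Hence $w(k)\in[2/3,11/10]$ for all $k\ge4$. □

### 3.3. Feasibility of the full-Newton steps

Define
$$B_j=\Big(\frac{11}{10}\Big)^jB,\qquad T_j(k)=\frac ba\sum_{l=j+2}^{k-1}\mu_l^{\,b},$$
and let $\gamma\in(0,1/3)$ solve $(1-3\gamma)(11/10)^{2b}=1+3\gamma$. Cell $j$ will jump to about $(B_j,B_j)$ at time $j+2$. While its product remains large, $(x_js_j)^b$ then decreases by about $T_j(k)$ up to time $k$.

**Lemma 3.4.** *The cells $j=1,\dots,L$ have centered starts from which they stay positive and satisfy*

(i) *$s_j(k)\le1$ for $k\le j+1$, and $s_j(j+2)=B_j$.*

*Moreover, at every time $k\ge j+2$:*

(ii) *$\mu_k/4\le x_js_j\le2B_j^2$;*

(iii) *if $T_j(k)\le(1-3\gamma)B_j^{2b}$, then $(x_js_j)^b\ge\gamma B_j^{2b}$;*

(iv) *if $T_j(k)\ge(1+3\gamma)B_j^{2b}$, then $s_j\le B_j/4$.*

*Proof.* We use induction on $j$. The estimates for cell $j$ use only Lemma 3.3, positivity, and the exact statements (i)–(iv) for earlier cells. Errors therefore do not accumulate, and the same thresholds for $B$ and $\theta$ serve for all $j$.

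*Step 1: cells move slowly after their jumps.* Suppose that (ii) holds for cells $1,\dots,i$, and let $k\ge i+2$. For $w\ge1/4$ we have $h(w)^2/(4w)\le\max\{1,w\}^p$. So (2.3) gives
$$\Delta x_l\Delta s_l\le2\mu_k^{1-p}B_i^{2p}=2B_i^2(\mu_k/B_i^2)^{2b}\qquad(1\le l\le i).$$
We have $iB_i^{-2b}=o(1)$ uniformly in $i$. Hence (3.4) and Lemma 3.3 yield
$$\sum_{l=0}^i\Delta s_l(k)^2=o\big(B_i^2(\mu_k/B_i^2)^b\big)\qquad(k\ge i+2). \tag{3.6}$$

*Step 2: cell $j$ jumps.* For $j=1$, Lemma 3.3 shows that Lemma 3.1 applies with $P=3B_1$ and $\phi=0$.

For $j\ge2$, we read off the input from (3.3), using Lemma 3.3, (i) and (3.6). Its partial sums before step $j-1$ are $O(1)$, and
$$\beta(j-1)=(\tfrac23+o(1))B_{j-2},\qquad\beta(j)=-(\tfrac54+o(1))B_{j-1}.$$
So Lemma 3.1 applies with $P=\frac54B_{j-1}$ and $\phi=\frac{16}{33}$. In both cases $\beta(j+1)=o(P)$.

By (3.2), $s_j(j+2)=O(1)$ at $A''$. Since $g(0)=1/a$, its limit as $A\downarrow A'$ is
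$$\Big(\frac1{af(\hat w)}+o(1)\Big)P\ \ge\ \Big(\frac1{1+\hat w}-o(1)\Big)P,$$
where we used $af(w)=1+2aw-w^a\le1+w$ for $w\le1$. This limit exceeds $B_j$. Indeed, $B_1/P=\frac13<\frac12$, and for $j\ge2$ we have $B_j/P=\frac{22}{25}<\frac{289}{322}$.

Choose $A$ with $s_j(j+2)=B_j$. Then (i) holds and $x_j(j+2)=(1+o(1))B_j$. In particular, (ii) and (iii) hold at time $j+2$, and
$$(1-\gamma)B_j^{2b}\le\big(x_j(j+2)s_j(j+2)\big)^b\le(1+\gamma)B_j^{2b}. \tag{3.7}$$
For $j\ge2$, we have $A=(\frac{17}{33}+o(1))P$, so (3.3) at time $0$ gives $q_j\ge P/2$.

*Step 3: later inputs are small.* We now use induction on $k\ge j+2$. Assume positivity, (ii) and (iii) for cell $j$ up to time $k$. We claim that at time $k$
$$\zeta^2=o(w^{-b}). \tag{3.8}$$

For $j=1$, we have $\beta=O(\mu_k/B)$. Hence $\zeta^2\le\beta^2/(4\mu_kw)=o(1/w)$, which suffices because $w\ge1/4$.

Let $j\ge2$. If $T_j(k)\le(1-3\gamma)B_j^{2b}$, then (iii) gives $x_j+s_j\ge2\gamma^{1/(2b)}B_j$. Otherwise, the choice of $\gamma$ gives $T_{j-1}(k)\ge(1+3\gamma)B_{j-1}^{2b}$. Then (iv) for cell $j-1$ and (3.3) imply
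$$x_j\ge q_j-\tfrac54s_{j-1}-1\ge P/4-1\ge B_j/4. \tag{3.9}$$
In either case $1/(x_j+s_j)=O(1/B_j)$. Now (3.6) with $i=j-1$ gives $\zeta^2=o((\mu_k/B_j^2)^b)$, and (ii) gives (3.8).

*Step 4: the next step is feasible.* We have $\eta\le1-1/w$, and $\eta\to0$ as $w\to\infty$ because $p<1$. Thus $\sup_w\eta<1$. Without $\zeta$, the two ratios in (3.1) are therefore bounded away from zero, and their product is at least $1-\eta$. Since $\zeta=o(1)$, the new values are positive and
$$x_j^+s_j^+\ge(1-o(1))\mu_kg(w)\ge\mu_{k+1}/4 .$$
On the other hand, (2.4) and $w\ge1/4$ give
$$x_j^+s_j^+\le\max\{x_js_j,\,9/4\}. \tag{3.10}$$
This proves (ii) at time $k+1$.

*Step 5: the rate of decrease.* By (3.1),
$$\frac{x_j^+s_j^+}{x_js_j}=1-\eta+O(\eta^2+\zeta^2),\qquad\eta=\frac{w^{-b}}a(1-w^{-a}).$$
For large $w$, (3.8) and $b\le a$ therefore give
$$(x_js_j)^b-(x_j^+s_j^+)^b=\frac ba\mu_k^b\big(1+O(w^{-b})+o(1)\big).$$
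Since $w\ge x_js_j$, there is a constant $W\ge3$, depending only on $p$, such that
$$(1-\gamma)\frac ba\mu_k^b\le(x_js_j)^b-(x_j^+s_j^+)^b\le(1+\gamma)\frac ba\mu_k^b\qquad\text{if }x_js_j\ge W. \tag{3.11}$$

Suppose that $T_j(k+1)\le(1-3\gamma)B_j^{2b}$. By (iii), $x_js_j\ge\gamma^{1/b}B^2\ge W$ at times $j+2,\dots,k$. Summing (3.11) and using (3.7), we obtain
$$(x_j^+s_j^+)^b\ge\big(1-\gamma-(1+\gamma)(1-3\gamma)\big)B_j^{2b}\ge\gamma B_j^{2b}.$$
This proves (iii) and closes the induction on $k$.

It remains to prove (iv). Let $T_j(k)\ge(1+3\gamma)B_j^{2b}$. Since $(1-\gamma)(1+3\gamma)>1+\gamma$, (3.7) and (3.11) show that $x_js_j\le W$ at some time between $j+2$ and $k$. By (3.10), this still holds at time $k$. For $j\ge2$, (3.9) gives $s_j\le4W/B_j$. For $j=1$, Lemma 3.3 gives $|x_1-s_1|\le2$ from time $2$ on, so $s_1\le\sqrt W+2$. Both bounds are below $B_j/4$. □

### 3.4. The bound on the update parameter

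We can now prove the main result.

**Theorem 3.5.** *Let $0\le p<1$. There are constants $C,\theta_0>0$, depending only on $p$, with the following property. If $\kappa\ge0$ and*
$$\frac C{\sqrt{(1+\kappa)n}}\le\theta\le\theta_0,\qquad n\ge C\log\frac1\theta,$$
*then Algorithm 1 converges falsely from a centered start on some $P_*(\kappa)$-HLCP of dimension $n$. The initial gap is $n$, every iterate has gap at least $1$, and the limit has gap at least $(11/10)^n$.*

*Proof.* Fix $B$ and $\theta_0\le1/4$ so that the preceding lemmas hold, $(1-3\gamma)B^{2b}\ge2$, and $\gamma^{1/b}B^2\ge2$. For large $C$, the hypotheses imply
$$n\ge6,\qquad\alpha^2<(1+4\kappa)m,\qquad(11/10)^{2bL}\ge1/\theta .$$
Thus (3.3) is a $P_*(\kappa)$-HLCP, and all iterates are strictly feasible. The increments of $s$ are bounded by a geometric sequence, by (3.5) for the cells in $J$ and by (3.6) for the others. So $s(k)$ and $x(k)=Ms(k)+q$ converge.

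Since $(1-\theta)^b\le1-b\theta$, we have
$$T_L(k)\le\frac1{a\theta}\le\frac2\theta\le(1-3\gamma)B_L^{2b}\qquad(k\ge L+2).$$
Lemma 3.4(iii) gives $x_L(k)s_L(k)\ge\gamma^{1/b}B_L^2\ge(11/10)^n$ for all these $k$. For $3\le k\le L+2$, the same statement for cell $k-2$ shows that the gap is at least $1$. For $k\le2$, the cells in $J$ contribute at least $m\mu_k\ge1$. □

For fixed $\kappa$ and large $n$, the second hypothesis follows from the first. Together with Proposition 2.2(b), this shows that the infimum of the updates permitting false convergence from a centered start has exact order $n^{-1/2}$, for every $p<1$.

The asymmetry of $M$ is not essential.

**Corollary 3.6.** *Under the hypotheses of Theorem 3.5 with $\kappa=0$, false convergence from a centered start also occurs for the minimization of a strictly convex quadratic function over the nonnegative orthant of $\mathbb R^{2n}$.*

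*Proof.* The matrix $H=M+M^T$ is positive definite. Define
$$F(u,u')=(u+u',\,Mu-M^Tu'),\qquad G(u,u')=(Mu+M^Tu',\,u-u').$$
Expansion gives $F(u,u')^TG(z,z')=u^THz+u'^THz'$. Hence $F$ is invertible, and $N=GF^{-1}$ is symmetric positive definite.

Put $X(k)=(s(k),x(k))$ and $S(k)=(x(k),s(k))$. Then $\Delta X=F(\Delta s,0)$ and $\Delta S=G(\Delta s,0)=N\Delta X$. The second equation of (2.1) is symmetric in $x$ and $s$. Therefore $(X(k),S(k))$ is the run of Algorithm 1 on $S=NX+c$, where $c=S(0)-NX(0)$. This is the optimality system of $\min\{\frac12X^TNX+c^TX:X\ge0\}$. □

## 4. Examples with larger updates

In this section $p=0$. In each coordinate,
$$\frac{\Delta x}x+\frac{\Delta s}s=-\eta(v),\qquad\eta(v)=\frac{2(v-1)}{v^2}\le\min\Big\{\frac12,\frac2v\Big\}.$$
The function $\eta$ increases on $[1,2]$ and decreases afterwards. Our first example uses $\tau=0.8$ and $\theta=0.3$, one of the settings tested in [11]. Its start is admissible but not centered.

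**Example 4.1.** Take $n=1$, the equation $x=s$, and $x(0)=s(0)=0.2$. Then $v(1)=4.2/\sqrt{0.7}>5$. For $v\ge5$,
$$\frac{v^+}v=\frac{1-1/v+1/v^2}{\sqrt{0.7}}\ge\frac{0.84}{\sqrt{0.7}}>1 .$$
Thus $\sum_k1/v(k)<\infty$, and $x(k)$ has a positive limit. The only solution is $x=s=0$.

Now consider the LO problem
$$\min\{cx:\ x\ge0,\ \ x+d\ge0\ \text{ repeated }m=n-1\text{ times}\},\qquad c>0,\ d\ge0. \tag{4.1}$$
Its optimality conditions form the monotone HLCP with equations $x_i-x_1=d$ for $i\ge2$ and $\sum_is_i=c$.

**Theorem 4.2.** *Let $p=0$. If $\theta>1/2$ or $(n-1)\theta^4\ge2\cdot10^8$, then Algorithm 1 converges falsely from a centered start on a problem (4.1). The primal limit is an interior point of the feasible region.*

*Proof.* If $\theta>1/2$, take $d=0$, $c=n$ and $x(0)=s(0)=e$. Then $s$ is constant and $x^+=(1-\eta)x\ge x/2$. So $v$ grows geometrically, $\sum_k\eta<\infty$, and $x(k)$ has a positive limit.

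Let $\theta\le1/2$. Put $\sigma=\sqrt{1-\theta}$, $\omega=2(1-\sigma)\in[\theta,1.18\,\theta]$ and $\eta_1=\sigma\omega\le1/2$. Start the first pair $(x,s)$ at $(u,1/u)$ and the others at $(1,1)$, so that $d=1-u$ and $c=m+1/u$. The other pairs keep a common value $(y,z)$, whose quantities we mark by a bar. With $r=s/(mz)$, system (2.1) gives
$$\xi:=\frac{\Delta s}s=\frac{\bar\eta-\eta x/y}{r+x/y},\qquad x^+=(1-\eta-\xi)x. \tag{4.2}$$

As long as the iterates have been positive with $\bar v\ge1$, we have
$$yz\le1,\qquad\bar\eta\le\omega. \tag{4.3}$$
The first inequality follows from (2.4). The second is trivial if $\omega\ge1/2$. Otherwise, the increasing map $v\mapsto(v-1+1/v)/\sigma$ on $[1,\infty)$ fixes the point $v_*\in(1,2)$ with $\eta(v_*)=\omega$, and (2.4) keeps $\bar v\le v_*$.

*The first two nonzero steps.* At time $1$, we have $\eta=\bar\eta=\eta_1$. By (4.2), $x(2)$ has the sign of $u+(1-\eta_1)/(mu)-\eta_1$. Since $m\eta_1^2\ge4$, the larger zero $u_*$ of this expression lies in $[\eta_1/2,\eta_1)$.

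We first compute at $u=u_*$, where (2.1) remains nonsingular. At time $2$,
$$x=0,\qquad s=(2-\eta_1)/u,\qquad y=1-u,\qquad z=1-\eta_1+u\in[1/2,1].$$
The preceding step had $\Delta y\Delta z\ge0$. Thus $1/\sigma\le\bar v(2)\le1/\sigma^2\le2$, and $\bar\eta(2)\ge\eta_1$.

The next step gives $x(3)=2\sigma^4u/(2-\eta_1)\ge\eta_1/8$. The number $\lambda=x(3)/y(2)$ satisfies
$$\bar v(2)^2\lambda=\frac{2uz(2)}{2-\eta_1}\le\frac{\sigma\omega}{1-\sigma+\sigma^2}\le\omega,\qquad\frac{\eta_1}8\le\lambda\le\sigma^2\omega<0.3 .$$
Hence $t:=\bar\eta(2)+\lambda\in[9\eta_1/8,\,0.8]$, and
$$z(3)=(1-t)z(2),\qquad s(3)>mtz(2).$$
By (2.3), $\sigma^2\bar v(3)^2\ge1-\bar v(2)^2\lambda t\ge1-0.95\,\theta$. Using $1-\eta_1\le\sigma$ and $\eta_1^2\ge\theta^2/2$, we conclude that
$$\bar v(3)>1+\frac\theta{50},\qquad r(3)>\frac t{1-t}\ge\frac98\omega,\qquad x(3)s(3)>\frac{m\theta^2}{32}. \tag{4.4}$$
Now fix $u$ slightly above $u_*$. By continuity, all iterates up to time $3$ are positive, $\bar v(2)>1$, and the three resulting lower bounds in (4.4) still hold.

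*The remaining steps.* We show by induction that, for $k\ge3$, the iterates are positive and
$$\bar v\ge1+\theta/50,\qquad r\ge9\omega/8,\qquad xs\ge10^4/\theta^2 .$$
These bounds imply $0<\eta\le\sigma^k\theta/50\le\eta(1+\theta/50)$. Also $\bar v\le v$ by (4.3), so unimodality gives $\bar\eta\ge\eta$. Then (4.2) and (4.3) give $0\le\xi\le\omega/r\le8/9$.

It follows that $0<x^+<x$, $s^+\ge s$ and $\Delta y\Delta z\ge0$. By (2.3), the step is feasible and $\bar v^+\ge1/\sigma\ge1+\theta/50$. Moreover, $r^+\ge(1+\xi)r$, so
$$\frac1r-\frac1{r^+}\ge\frac{\xi}{2r}\ge\frac{\xi^2}{2\omega}.$$
Summing over steps $3,\dots,k$ gives $\sum\xi^2\le2$. We also have $\sum\eta\le1/25$. Since $\xi^2+2\eta<0.9$,
$$\frac{x^+s^+}{xs}\ge1-\xi^2-2\eta\ge\exp(-3\xi^2-6\eta).$$
Therefore $x^+s^+\ge x(3)s(3)/600\ge10^4/\theta^2$, which closes the induction.

From time $3$ on, $x$ decreases, and $s$ increases and is bounded by $c$. Both converge, and their product has a positive limit. □

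**Corollary 4.3.** *There is an absolute constant $C$ such that, for every $n$ and every $\theta\in[C/\sqrt n,1)$, the algorithm of [11] converges falsely from a centered start on a monotone HLCP of dimension $n$. This never happens for $\theta\le1/(10\sqrt n)$.*

*Proof.* Take $C$ large. If $\theta\le\theta_0$, then $n\ge C^2/\theta^2\ge C\log(1/\theta)$, and Theorem 3.5 applies. If $\theta>\theta_0$, then $n\ge C^2$, and Theorem 4.2 applies. The last assertion is Proposition 2.2(b). □

## 5. Concluding remarks

We proved that, for fixed $\kappa$, the update parameter of [11] has the best possible order in $n$, even among runs whose full steps are all strictly feasible. Within the family $\psi_p$, only the logarithmic kernel function excludes false convergence.

Our constants are large and the centered starts are finely tuned, so the examples describe the worst case and not typical behavior. Proposition 2.2(c) shows that, for $p=0$ and $\theta\le1/3$, a step close to the boundary is necessary for false convergence from a centered start. This can be checked during a run.

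Two points are not settled here. Theorem 3.5 and Proposition 2.2(b) differ by a factor $\sqrt{1+\kappa}$. For LO, our example needs $\theta$ of order at least $n^{-1/4}$, and we do not know whether order $n^{-1/2}$ suffices.
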